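# Divergence and Borel Summation of the Homotopy Series for MHD Viscous Flow Over a Permeable Flat Plate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The large-order behaviour of the homotopy series for MHD stagnation flow over a permeable wall is determined, with explicit constants. With the auxiliary operator $\partial^3-\lambda^2\partial$, the series for the wall shear, and that for the stream function at each point off the wall, diverge factorially for all real flow parameters and every $\hbar\neq0$. The same holds for $\partial^3+\lambda\partial^2$ when the magnetic and pressure gradient parameters satisfy $M+2\beta>-1$, which includes Liao's exponential series for Blasius flow. The usable part of the $N$th-order $\hbar$-curve shrinks like $1/N$, and its limiting shape and sharp endpoint are found. For the first operator, with $\hbar<0$, no injection, $M,\beta\ge0$ and $M+2\beta>1$, the Borel sum of the wall shear series is the exact wall shear.

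**AMS (MOS) Subject Classification Codes:** 76D10, 76W05, 34M30, 40G10

**Key Words:** Homotopy analysis method; permeable wall; divergent series; Stokes phenomenon; Borel summation.

## 1. Introduction

Boundary layers of conducting fluids can be controlled by magnetic fields and by suction or injection. The resulting similarity equations are often solved by the homotopy analysis method of Liao [1], which produces a series containing a free parameter $\hbar$ intended to secure convergence. Liao [2] treated Blasius flow in this way. Mehmood, Ali and Mahmood [3] treated radiating MHD flow over a permeable plate. They chose $\hbar$ from the flat part of an $\hbar$-curve and inferred convergence from the decrease of the terms up to order 25.

Liao [1] showed that a suitably convergent homotopy series solves the original equation, and Turkyilmazoglu [4] gave sufficient conditions for convergence. Liao [5] related $\hbar$ to the Euler transform, and Liu [6] related it to a change of expansion point. Fernández [7] found numerically that some homotopy results for an MHD flow were artifacts. To our knowledge, the large-order behaviour of the series of [2] and [3] has not been determined.

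We ask what these series do beyond the computed orders, and what their $\hbar$-curves represent. Our first objective is to prove that the series diverge for every $\hbar\ne0$, contrary to the conclusion of [3]. Our second is to explain why they nevertheless give useful numbers.

Several ideas are borrowed. Late coefficients are extracted from an exponentially small jump, as by Bender and Wu [8] and in the Cauchy–Heine method [9]. Order-dependent parameters appear in Seznec and Zinn-Justin [10], and the curve governing our threshold is that of Szegő [11]. The main work here is to compute the jump rigorously for the nonlinear problem.

Section 2 describes the series and states the theorems. The proofs occupy Section 3. Section 4 discusses the computation in [3], and Section 5 contains concluding remarks.

## 2. Mathematical description of the problem

For real $\beta,M,w$ consider

$$\mathcal N[f]:=f'''+ff''+\beta(1-f'^2)+M(1-f')=0,\qquad f(0)=w,\quad f'(0)=0,\quad f'(\infty)=1. \tag{2.1}$$

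For $\lambda>0$ and $\mu\in\{0,1\}$ take the auxiliary operator and initial approximation

$$\mathcal L=\partial(\partial+\lambda)(\partial-\mu\lambda),\qquad f_0=w+\eta-\frac{1-e^{-\lambda\eta}}{\lambda},$$

where $\partial=d/d\eta$. The terms $f_m$ of the homotopy series are uniquely defined by the formal identity

$$(1-p)\mathcal L[F-f_0]=p\hbar\,\mathcal N[F],\qquad F=\sum_{m\ge0}f_m(\eta)p^m, \tag{2.2}$$

with $f_m(0)=f_m'(0)=f_m'(\infty)=0$ for $m\ge1$. The proposed solution is $\sum f_m$.

The series of [3] has $\mu=\lambda=\beta=1$. After rescaling, the exponential series of [2] has $\mu=\beta=M=w=0$. We write

$$h=-\hbar,\qquad b=M+2\beta,$$

and **assume throughout that $b>-1$ if $\mu=0$**.

**Theorem 1.** *Let $h\ne0$ be real and let $m\to\infty$.*

*(a) If $\mu=1$, then*

$$f_m''(0)=\frac{2\lambda}{\pi}e^{2\lambda w-2}\,\Gamma(m)\Big(\frac{h}{\pi\lambda^2}\Big)^m\Big[\sin\pi\Big(\frac m2+b-\frac{\lambda^2}{h}\Big)+o(1)\Big].$$

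*(b) If $\mu=0$ and $b>-1$, then*

$$f_m''(0)=-\frac{2^b\lambda\, e^{\lambda w-1-\lambda^2(1+1/h)/2}}{\sqrt\pi\,\Gamma(b+1)}\,\Gamma\big(m+b+\tfrac12\big)\Big(-\frac{2h}{\lambda^2}\Big)^m[1+o(1)].$$

*For fixed $\eta>0$, the same formulas multiplied by $\lambda^{-2}\Psi(\lambda\eta)$ hold for $f_m(\eta)$, where $\Psi(x)=\cosh x-1$ in (a) and $\Psi(x)=x-1+e^{-x}$ in (b). In particular, $\sum f_m''(0)p^m$ and $\sum f_m(\eta)p^m$ have radius of convergence zero.*

The $N$th-order $\hbar$-curve is the graph of $S_N(\hbar)=\sum_{m\le N}f_m''(0)$. Let $A_n$ be the value of $f_n''(0)$ at $\hbar=-1$, and put

$$B(\zeta)=\sum_{n\ge1}\frac{A_n\zeta^{n-1}}{(n-1)!},\qquad H(\tau)=\lambda+\int_0^\tau e^{-\zeta}B(\zeta)\,d\zeta .$$

Let $x_0=0.278\ldots$ solve $x_0e^{1+x_0}=1$, and define $\zeta_*,\tau_*,\Omega$ as follows.

| | $\zeta_*$ | $\tau_*$ | $\Omega$ |
|---|---|---|---|
| $\mu=1$ | $i\pi\lambda^2$ | $e\pi\lambda^2$ | $\{\lvert\zeta\rvert<\pi\lambda^2\}\cup\{\operatorname{Re}\zeta>0\}$ |
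| $\mu=0$ | $-\lambda^2/2$ | $\lambda^2/(2x_0)$ | $\mathbb C\setminus(-\infty,-\lambda^2/2]$ |

**Theorem 2.** *In both cases of Theorem 1, $H$ extends to a nonconstant holomorphic function on $\Omega$. If $0<\tau<\tau_*$, then*

$$\lim_{N\to\infty}S_N(-\tau/N)=H(\tau).$$

*If $\tau>\tau_*$ and $x_*=\zeta_*/\tau$, then*

$$\limsup_{N\to\infty}|S_N(-\tau/N)|^{1/N}=|x_*e^{1-x_*}|^{-1}>1 .$$

**Theorem 3.** *Let $\mu=1$, $\beta,M,w\ge0$ and $b>1$. Then (2.1) has exactly one solution $f$ with $f''>0$, and for every $\hbar<0$*

$$f''(0)=\lim_{\tau\to+\infty}H(\tau)=f_0''(0)+\int_0^\infty e^{-u}\sum_{m\ge1}\frac{f_m''(0)u^{m-1}}{(m-1)!}\,du,$$

*where the power series is continued analytically along $u>0$.*

## 3. Analysis of the homotopy series

### 3.1. Removal of $\hbar$

Put $\alpha=hp/(1-p+hp)$, an invertible change of formal variable. Since $\mathcal Lf_0=-\mu\lambda^2$, equation (2.2) becomes

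$$(1-\alpha)\big[F'''+(1-\mu)\lambda F''+\mu\lambda^2(1-F')\big]+\alpha\,\mathcal N[F]=0. \tag{3.1}$$

Thus $F''(0)=\sum A_n\alpha^n$, and

$$f_m''(0)=\sum_{n=1}^m\binom{m-1}{n-1}h^n(1-h)^{m-n}A_n\qquad(m\ge1). \tag{3.2}$$

Introduce

$$x=\lambda\eta,\qquad\varepsilon=\alpha/\lambda^2,\qquad\phi=1-F',\qquad z=(1-\mu)(1-\alpha)+\varepsilon\lambda F,$$

$$z_0=1-\mu,\qquad v=\lambda w-(1-\mu)\lambda^2,\qquad k=b-\mu\lambda^2,\qquad\kappa=\mu+k\varepsilon .$$

Then $\phi_{xx}+z\phi_x-\kappa\phi+\varepsilon\beta\phi^2=0$. For $r=-\phi_x/\phi$ this reads

$$r_x=r^2-zr-\kappa+\varepsilon\beta\phi, \tag{3.3}$$

where $\phi$ and $z$ are determined by $r$ through

$$\phi=\exp\Big(-\int_0^xr\Big),\qquad z=z_0+\varepsilon(x+y),\qquad y=v-\int_0^x\phi. \tag{3.4}$$

In the formal solution $\phi=\sum\hat\phi_n\varepsilon^n$ we have $\hat\phi_0=e^{-x}$. The operator $(\partial_x+1)(\partial_x-\mu)$ maps $e^{-x}\mathbb R[x,e^{-x}]$ onto itself, so induction places every $\hat\phi_n$ in this space. Hence $r=\sum\hat r_n(x)\varepsilon^n$, with $\hat r_0=1$ and $\hat r_n\in\mathbb R[x,e^{-x}]$. Writing $a_n=\hat r_n(0)$, we have $A_n=\lambda^{1-2n}a_n$.

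### 3.2. Solutions along complex rays

Let $D(z)=\sqrt{z^2+4}$ (principal branch) if $\mu=1$, and $D(z)=z$ if $\mu=0$. Put $\rho_0=(z+D)/2$. Then

$$\rho_0^2-z\rho_0=\mu,\qquad\rho_0'=\rho_0/D,\qquad\rho_0(z_0)=1,\qquad D(z_0)=1+\mu.$$

We work on rays $x=\omega t$, with $|\omega|=1$ and $0\le t\le L\le\infty$, and regard all functions as functions of $t$. Set $Z=z_0+\varepsilon\omega t$. Given $\gamma>0$, call the ray *good* if along it

$$\operatorname{Re}\omega\rho_0(Z)\ge2\gamma,\qquad\operatorname{Re}\omega D(Z)\ge\gamma(4+|\rho_0(Z)|).$$

On a good ray, call $r$ *tame* if $|r-\rho_0(Z)|\le\gamma$. A tame function satisfies

$$|\phi|\le e^{-\gamma t},\qquad|y|\le|v|+1/\gamma,\qquad|r|\le C(1+t).$$

In this subsection the ray is good and $|\varepsilon|$ is small. Constants are independent of $\varepsilon,\omega,L$.

We use the Earle–Hamilton theorem [12]: a holomorphic map of an open ball in a complex Banach space into a concentric ball of smaller radius has a unique fixed point, to which its iterates converge. By Vitali's theorem, the fixed point inherits holomorphic dependence on a parameter from the iterates.

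**Lemma 4.** *Let $\Theta$ be holomorphic in $|y|<|v|+2/\gamma$, with $|\Theta|\le\gamma/4$. Then (3.3) has a tame solution such that*

$$r(L)=\rho_0(Z(L))+\Theta(y(L)),\qquad|r-\rho_0(Z)|\le C(\sup|\Theta|+|\varepsilon|).$$

*For $L=\infty$ we take $\Theta=0$ and omit the terminal condition.*

*Proof.* For $q=r-\rho_0(Z)$ the equation is $q_x=D(Z)q+q^2+\varepsilon Q[q]$, where

$$Q[q]=-y(\rho_0(Z)+q)-k+\beta\phi-\rho_0'(Z).$$

Put $E(t,s)=\exp(-\omega\int_t^sD(Z))$. The map

$$q\longmapsto E(t,L)\Theta(y(L))-\omega\int_t^LE(t,s)\big(q^2+\varepsilon Q[q]\big)\,ds$$

is holomorphic on the ball $\|q\|_\infty<\gamma$ of bounded continuous functions. Since $|Q[q]|\le C\operatorname{Re}\omega D(Z)$, the image has norm at most

$$\sup|\Theta|+\tfrac14\|q\|_\infty+C|\varepsilon|\le\tfrac34\gamma.$$

Its fixed point has the stated properties. □

**Lemma 5.** *Let $L<\infty$. Let $r_1$ be a tame solution, and let $r_2$ be a tame function satisfying (3.3) with error at most $d$. Put*

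$$u=r_1-r_2,\qquad P(t)=\exp\Big(\omega\int_0^t(r_1+r_2-z_1)\Big).$$

*Then*

$$|u(t)/P(t)-u(0)|\le C(|\varepsilon u(0)|+d),\qquad|u(0)|\le C(e^{-\gamma L}+d).$$

*If $d=0$, then also $|z_1-z_2|\le C|\varepsilon|\,te^{-\gamma t}|u(t)|$.*

*Proof.* We have $\operatorname{Re}\omega(r_1+r_2-z_1)\ge\gamma$, so $|P(s)|\le e^{-\gamma(t-s)}|P(t)|$ for $s\le t$. Let $K=\sup|u/P|$. For $s\le t$,

$$|\phi_1-\phi_2|(s)\le e^{-\gamma s}\int_0^s|u|\le\gamma^{-1}Ke^{-\gamma t}|P(t)|.$$

Consequently $|z_1-z_2|(t)\le\gamma^{-1}|\varepsilon|Kte^{-\gamma t}|P(t)|$. Up to an error at most $d$,

$$u_x=(r_1+r_2-z_1)u-r_2(z_1-z_2)+\varepsilon\beta(\phi_1-\phi_2).$$

Thus $|(u/P)_x|\le C(|\varepsilon|K(1+t)^2+d)e^{-\gamma t}$. Integration gives $|u/P-u(0)|\le C(|\varepsilon|K+d)$, and hence $K\le2|u(0)|+Cd$. All assertions follow, using $|u(L)|\le2\gamma$ for the second. □

**Lemma 6.** *If $L\ge\log^2|\varepsilon|$, every tame solution has the asymptotic expansion $\sum\hat r_n(\omega t)\varepsilon^n$, uniformly for bounded $t$.*

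*Proof.* Let $\ell=\log^2|\varepsilon|$ and $r_2=\sum_{n\le N+1}\hat r_n(\omega t)\varepsilon^n$ on $[0,\ell]$. Since $\operatorname{Re}\omega>0$, the coefficients and their derivatives grow at most polynomially in $t$. So $r_2$ is tame.

With $\ell$ frozen, its error in (3.3) is holomorphic in $\varepsilon$ and vanishes to order $N+2$ at zero. It is uniformly bounded on a disc of radius $c\ell^{-J}$, where $c,J$ depend on $N$ but not on $\ell$. Schwarz's lemma bounds the error by $C(|\varepsilon|\ell^J)^{N+2}=O(|\varepsilon|^{N+1})$. Now apply Lemma 5 on $[0,\ell]$. □

### 3.3. The outer linear equation

When $\phi$ is neglected, (3.3) becomes

$$\varepsilon\rho_z=\rho^2-z\rho-\kappa. \tag{3.5}$$

Let $U(a,X)$ be the parabolic cylinder function, which solves $U''=(X^2/4+a)U$. We need the following formulas [13, §§12.2, 12.9]:

$$U(a,0)=\frac{\sqrt\pi\,2^{-a/2-1/4}}{\Gamma(\frac34+\frac a2)},\qquad U'(a,0)=-\frac{\sqrt\pi\,2^{-a/2+1/4}}{\Gamma(\frac14+\frac a2)}, \tag{3.6}$$

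$$U(a,X)=e^{-X^2/4}X^{-a-1/2}\big(1+O(X^{-2})\big). \tag{3.7}$$

The last holds for fixed $a$ in closed subsectors of $|\arg X|<3\pi/4$, and may be differentiated. With $a=\kappa/\varepsilon+\frac12$, a solution of (3.5) is

$$\frac z2-\sqrt\varepsilon\,\frac{U'}{U}\Big(a,\frac z{\sqrt\varepsilon}\Big). \tag{3.8}$$

If $\mu=0$, let $R=\frac12$ and $\Pi_\pm=\{0\le\pm\arg\varepsilon\le\pi\}$. Let $\rho_\pm$ be (3.8) on $\Pi_\pm$.

If $\mu=1$, let $R=\frac32$ and $\Pi_\pm=\{\pm\operatorname{Re}\varepsilon\ge0\}$. Let $\rho_+$ be (3.8), and let

$$\rho_-=\frac z2-\sqrt{-\varepsilon}\,\frac{U'}{U}\Big(-a,-\frac z{\sqrt{-\varepsilon}}\Big),$$

which also solves (3.5).

**Lemma 7.** *As $\varepsilon\to0$ in $\Pi_\pm$, uniformly for $0\le t\le R/|\varepsilon|$ and bounded complex $y$, we have at $z=z_0+\varepsilon(t+y)$*

$$\rho_\pm(z)=\rho_0(z_0+\varepsilon t)+o(1),\qquad\varepsilon\,\partial_z\rho_\pm=o(1). \tag{3.9}$$

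*For $\Delta=\rho_+-\rho_-$ and $\delta\downarrow0$,*

$$\Delta(z_0+\varepsilon v)\sim\begin{cases}2e^{2v-i\pi k}e^{-\pi/\delta},&\mu=1,\ \varepsilon=i\delta,\\[1ex]\dfrac{i\sqrt{2\pi}\,e^v}{\Gamma(k+1)}\,\delta^{-k-1/2}e^{-1/(2\delta)},&\mu=0,\ \varepsilon=-\delta.\end{cases} \tag{3.10}$$

*Proof.* The second part of (3.9) follows from the first by Cauchy's estimate in $y$.

Let $\mu=0$. Then $|\arg z|\le\pi/6+o(1)$, and (3.7) gives (3.9). For $\varepsilon=-\delta$ put $X=z/\sqrt\delta$ and $U_\pm(X)=U(a,\mp iX)$. We have

$$\Delta=\sqrt\delta\,\frac{U_+'U_--U_-'U_+}{U_+U_-}.$$

The numerator is the constant $-2iU(a,0)U'(a,0)=i\sqrt{2\pi}/\Gamma(k+1)$. The denominator is asymptotic to $e^{X^2/2}X^{-2k-2}$. Setting $z=1-\delta v$ gives (3.10).

Let $\mu=1$. It suffices to prove (3.9) for $\rho_+$, since $(z,\varepsilon,k)\mapsto(-z,-\varepsilon,-1-k)$ changes $\rho_+-z/2$ into $\rho_--z/2$. Write $\arg\varepsilon=2\theta$, with $|\theta|\le\pi/4$, and $V(x)=U(a,\sqrt\varepsilon\,x)$. Then

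$$V''=(a\varepsilon+\varepsilon^2x^2/4)V,\qquad\rho_+(\varepsilon x)=\varepsilon x/2-V'/V.$$

For $t\ge0$, the function $V$ has Gaussian decay along $x=t+e^{-i\theta}s$, $s\to+\infty$. Therefore

$$-\overline{V(t)}V'(t)=\int_0^\infty\Big[e^{i\theta}|V'|^2+e^{-i\theta}\Big(a\varepsilon+\frac{\varepsilon^2x^2}4\Big)|V|^2\Big]ds.$$

Here $a\varepsilon\to1$, and

$$\operatorname{Re}(e^{-i\theta}\varepsilon^2x^2)=|\varepsilon|^2(t^2\cos3\theta+2ts\cos2\theta+s^2\cos\theta)\ge-|\varepsilon t|^2\cos\theta .$$

So for small $\varepsilon$ the integral has positive real part when $0\le t\le7/(4|\varepsilon|)$, and $|V|$ decreases on that interval.

Take any sequences with $\varepsilon\to0$, $0\le|\varepsilon|t\le R$ and $\varepsilon t\to Z$. Normalize $y\mapsto V(t+y)$ so that its Cauchy data at $y=0$ have norm one. A subsequence converges locally uniformly in $\mathbb C$ to a nonzero function $c_1e^{-D(Z)y/2}+c_2e^{D(Z)y/2}$. This limit is bounded for $y\ge0$, so $c_2=0$. This proves (3.9).

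For $\varepsilon=i\delta$, (3.6) and the reflection formula give

$$\frac{\rho_+(0)}{\rho_-(0)}=i\tan\Big(\frac\pi4+\frac{\pi a}2\Big)=\frac{1+e^{-i\pi k-\pi/\delta}}{1-e^{-i\pi k-\pi/\delta}}.$$

Hence $\Delta(0)\sim2e^{-i\pi k-\pi/\delta}$. Finally, (3.5) implies

$$\varepsilon\Delta_z=(\rho_++\rho_--z)\Delta, \tag{3.11}$$

so $\Delta(\varepsilon v)\sim e^{2v}\Delta(0)$. □

### 3.4. Proof of Theorem 1

Take $\omega=1$. Both $D$ and $\rho_0$ have positive real part near the disc $|Z-z_0|\le R$. (For $\mu=1$, an imaginary $\rho_0$ would force $|Z|=|\rho_0-1/\rho_0|\ge2$.) Thus rays with $|\varepsilon|L\le R$ are good for a fixed $\gamma$.

Let $j_0$ be large. For integers $j\ge j_0$ and $\varepsilon\in\Pi_\pm$ with $0<|\varepsilon|\le R/j$, Lemmas 4 and 7 give a solution on $[0,j]$ such that

$$r(j)=\rho_\pm(z(j)),\qquad r=\rho_0(Z)+o(1).$$

Its wall value $\sigma_j^\pm(\varepsilon)=r(0)$ is holomorphic inside this half-disc and continuous up to the boundary away from zero.

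Writing $\rho=\rho_\pm$, the function $\chi=r-\rho(z)$ satisfies

$$\chi'=(r+\rho-z)\chi+\varepsilon(\beta+\rho_z)\phi,\qquad\chi(j)=0.$$

Since $\operatorname{Re}(r+\rho-z)\ge\gamma$ and $|\phi|$ decreases, backward integration gives

$$|\chi(t)|\le o(1)|\phi(t)|\qquad(0\le t\le j). \tag{3.12}$$

*Step 1: changing the length.* Let $|\varepsilon|=R/(j+1)$. Apply Lemma 5 on $[0,j]$ to the solutions $r_1,r_2$ of lengths $j+1,j$ with the same sign. Its last estimate and (3.9) give

$$u(j)=\chi_1(j)+\rho(z_1(j))-\rho(z_2(j))=\chi_1(j)+o(1)u(j).$$

Hence

$$|u(0)|\le\Big|\frac{\phi_1(j)}{P(j)}\Big|=\exp\Big(-\int_0^j\operatorname{Re}(\rho_0+D)(Z)\,dt+o(j)\Big).$$

For $\mu=1$ we have $\operatorname{Re}D(Z)\ge\sqrt{4-|Z|^2}$. Thus, up to $o(1)$, the integral multiplied by $|\varepsilon|$ is at least

$$\int_0^{3/2}\Big(\tfrac32\sqrt{4-s^2}-\tfrac s2\Big)ds=3.469\ldots\quad(\mu=1),\qquad\int_0^{1/2}2(1-s)\,ds=\tfrac34\quad(\mu=0).$$

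Put $I=3.4$ for $\mu=1$ and $I=0.7$ for $\mu=0$. Then

$$|\sigma^\pm_{j+1}-\sigma^\pm_j|\le Ce^{-I/|\varepsilon|}\qquad\text{on }|\varepsilon|=R/(j+1). \tag{3.13}$$

These values of $I$ exceed the respective exponents $\pi$ and $\frac12$ in (3.10).

*Step 2: the nonlinear jump.* Let $\varepsilon$ lie on the common boundary of $\Pi_\pm$, with $R/(j+1)<|\varepsilon|\le R/j$. Let $r_\pm$ be the two solutions of length $j$, and put $u=r_+-r_-$ and $J(\varepsilon)=u(0)$. As in Step 1,

$$\Delta(z_+(j))=(1+o(1))u(j)=(1+o(1))P(j)J(\varepsilon).$$

Integrate (3.11) along $z_+$, using $z_+'=\varepsilon(1-\phi_+)$. This gives

$$J(\varepsilon)=(1+o(1))\,\Delta(z_0+\varepsilon v)\exp\int_0^j\Xi\,dt,$$

$$\Xi=-\phi_+\big[\rho_+(z_+)+\rho_-(z_+)-z_+\big]-\chi_+-\chi_-+\big[\rho_-(z_+)-\rho_-(z_-)\big].$$

By (3.9), (3.12) and Lemma 5, the last three terms are bounded by $o(1)(1+t)e^{-\gamma t}$. The first is $O(e^{-\gamma t})$ and tends pointwise to $-(1+\mu)e^{-t}$. Therefore

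$$J(\varepsilon)=\big(e^{-1-\mu}+o(1)\big)\,\Delta(z_0+\varepsilon v). \tag{3.14}$$

*Step 3: the coefficients.* Write $\sigma_j=\sigma_j^\pm$ on $\Pi_\pm$. By Lemma 6, the integral of $\sigma_j\varepsilon^{-n-1}$ over $|\varepsilon|=R/j$ tends to $2\pi i\,a_n$ as $j\to\infty$. Apply Cauchy's theorem to each half-annulus $R/(j+1)<|\varepsilon|<R/j$ and add. We obtain

$$2\pi i\,a_n=\oint_{|\varepsilon|=R/j_0}\frac{\sigma_{j_0}\,d\varepsilon}{\varepsilon^{n+1}}+\sum_{j>j_0}\oint_{|\varepsilon|=R/j}\frac{(\sigma_j-\sigma_{j-1})\,d\varepsilon}{\varepsilon^{n+1}}+\int\frac{J\,d\varepsilon}{\varepsilon^{n+1}}.$$

The last integral is over the common diameter, oriented as the boundary of $\Pi_+$. By (3.13), the other terms are $O(n!/I_1^n)$ for every $0<I_1<I$.

For $\mu=1$ the diameter runs downwards and $J(-i\delta)=\overline{J(i\delta)}$. For $\mu=0$ it runs from left to right, and $J=0$ on its positive half. Insert (3.10) and (3.14), and use

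$$\int_0^\infty\delta^{-s-1}e^{-c/\delta}\,d\delta=\Gamma(s)c^{-s}.$$

The mass of this integral concentrates at $\delta=0$ as $s\to\infty$. It follows that

$$a_n=\frac2\pi e^{2v-2}\,\frac{\Gamma(n)}{\pi^n}\Big[\sin\pi\Big(\frac n2+k\Big)+o(1)\Big]\qquad(\mu=1), \tag{3.15}$$

$$a_n=-\frac{2^ke^{v-1}}{\sqrt\pi\,\Gamma(k+1)}(-2)^n\,\Gamma\big(n+k+\tfrac12\big)[1+o(1)]\qquad(\mu=0). \tag{3.16}$$

*Step 4: restoring $\hbar$.* Put $A=\pi$ for $\mu=1$ and $A=-\frac12$ for $\mu=0$, and write $a_n=\Gamma(n)A^{-n}\theta_n$. Then (3.2) becomes

$$f_m''(0)=\lambda\Gamma(m)\Big(\frac h{A\lambda^2}\Big)^m\sum_{j=0}^{m-1}\theta_{m-j}\frac{X^j}{j!},\qquad X=A\lambda^2\frac{1-h}h.$$

For $\mu=1$ the $\theta_n$ are bounded. Dominated convergence shows that the sum shifts the phase in (3.15) by $-X$. For $\mu=0$ the ratio $\theta_{m-j}/\theta_m$ tends to one and is $O(1+j)$, so the sum is asymptotic to $e^X\theta_m$. Substituting $k$ and $v$ gives (a) and (b).

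Finally, $F(\eta)=w+\eta-\lambda^{-1}\int_0^{\lambda\eta}\phi$. For the pairs of solutions in Steps 1 and 2, Lemma 5 gives $u(t)=u(0)(e^{(1+\mu)t}+o(1))$ for bounded $t$. Their values of $F(\eta)$ therefore differ by

$$\frac{u(0)}\lambda\Big[\int_0^{\lambda\eta}e^{-t}\,\frac{e^{(1+\mu)t}-1}{1+\mu}\,dt+o(1)\Big]=\frac{u(0)}\lambda\big[\Psi(\lambda\eta)+o(1)\big].$$

Their values of $F''(0)$ differ by $\lambda u(0)$. Repeating Steps 3 and 4 for $F(\eta)$ gives the formulas for $f_m(\eta)$. Of any two consecutive sines in (a), one has modulus at least $1/\sqrt2$. Hence the radius of convergence is zero in both cases. □

### 3.5. Continuation of the Borel transform

We use Watson's theorem in the following form [9, 14]. Suppose that $\sigma$ is holomorphic for small $\varepsilon$ in $|\arg\varepsilon|<\pi/2+\vartheta$, where $\vartheta>0$, and that there

$$\Big|\sigma(\varepsilon)-\sum_{n<N}a_n\varepsilon^n\Big|\le C^{N+1}N!\,|\varepsilon|^N\qquad(N\ge1). \tag{3.17}$$

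Then $\mathcal B(\zeta)=\sum_{n\ge1}a_n\zeta^{n-1}/(n-1)!$ continues to $|\arg\zeta|<\vartheta$ and grows at most exponentially on $\zeta>0$. Moreover, $\sigma(\varepsilon)=a_0+\int_0^\infty e^{-\zeta/\varepsilon}\mathcal B(\zeta)\,d\zeta$ for small $\varepsilon>0$.

**Lemma 8.** *The function $B$ extends holomorphically to $\Omega$. For small $\varepsilon$ in any closed subsector of $|\arg\varepsilon|<(3-\mu)\pi/2$, there is a tame solution on an infinite ray whose wall value $\sigma(\varepsilon)$ is holomorphic and satisfies (3.17). For $\varepsilon>0$ the ray and the solution are real.*

*Proof.* Take $\theta=\arg\varepsilon/(3-\mu)$, $\omega=e^{-i\theta}$ and $s=|\varepsilon|t$. For $\mu=1$,

$$\omega Z=s,\qquad\omega D(Z)=\sqrt{s^2+4e^{-2i\theta}}.$$

For $\mu=0$,

$$\omega\rho_0(Z)=\omega D(Z)=e^{-i\theta}+se^{i\theta}.$$

Since $|\theta|$ stays away from $\pi/2$, these infinite rays are uniformly good, and Lemma 4 defines $\sigma$. If we parametrize the ray by $x=\varepsilon^{-1/(3-\mu)}\xi$, $\xi\ge0$, each fixed-point iterate starting from zero is holomorphic in $\varepsilon$ at fixed $\xi$. Thus $\sigma$ is holomorphic. The iterates are real for $\varepsilon>0$.

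To prove (3.17), freeze $\omega$. For a small $R_0$ independent of $\omega$, and after decreasing $\gamma$, rays of length $j$ are good throughout $|\varepsilon|\le R_0/j$. Let $\sigma_j^*$, $j\ge j_0$, be the wall values from Lemma 4 with $\Theta=0$. Put $d_{j_0}=\sigma^*_{j_0}$ and $d_j=\sigma^*_j-\sigma^*_{j-1}$ for $j>j_0$. By Lemma 5, $|d_j|\le Ce^{-\gamma j}$ on $|\varepsilon|\le R_0/j$.

Let $a_n^*$ be the sum over $j$ of the $n$th Taylor coefficients of the $d_j$, and let $l=\lfloor R_0/(2|\varepsilon|)\rfloor$. Apply Cauchy's estimates to the Taylor remainders of $d_j$ for $j\le l$, and to their Taylor polynomials for $j>l$. This yields

$$\Big|\sigma_l^*-\sum_{n<N}a_n^*\varepsilon^n\Big|\le C\sum_je^{-\gamma j}\Big(\frac{2j|\varepsilon|}{R_0}\Big)^N\le C^{N+1}N!\,|\varepsilon|^N.$$

Lemma 6 forces $a_n^*=a_n$. For $\varepsilon$ with the original argument, Lemma 5 gives $|\sigma-\sigma_l^*|\le Ce^{-\gamma l}$, which obeys a bound of the same form. This proves (3.17). Since $B(\zeta)=\lambda^{-1}\mathcal B(\zeta/\lambda^2)$, Watson's theorem and (3.15)–(3.16) give the continuation to $\Omega$. □

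### 3.6. Proof of Theorem 2

The domain $\Omega$ is star-shaped, so $H$ is holomorphic there. Also, $B(s\zeta_*)$ is unbounded as $s\uparrow1$. Indeed, for $\mu=1$ its Taylor coefficients in $s$ have a nonzero Cesàro limit by (3.15). For $\mu=0$ they are asymptotic to a nonzero multiple of $n^{b+1/2}$. Hence $H$ is singular at $\zeta_*$, and in particular is nonconstant.

Equation (3.2) is equivalent to

$$\sum_{m\ge1}\frac{f_m''(0)u^{m-1}}{(m-1)!}=he^{(1-h)u}B(hu). \tag{3.18}$$

It follows that $\sum_NS_N(-h)u^N/N!=e^uH(hu)$. Consequently $N^NS_N(-\tau/N)/N!$ is the coefficient of $x^N$ in $e^{Nx}H(\tau x)$.

Let $x(y)=\sum_{n\ge1}n^{n-1}y^n/n!$ be the inverse of $y=xe^{-x}$. It maps $|y|<1/e$ into the region

$$\mathcal S=\{|x|<1,\ |xe^{1-x}|<1\},$$

bounded by Szegő's curve. Lagrange inversion gives

$$\lambda+\sum_{N\ge1}\frac{N^N}{N!}S_N(-\tau/N)\,y^N=\frac{H(\tau x(y))}{1-x(y)}. \tag{3.19}$$

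Suppose $\tau<\tau_*$. Points of $\overline{\mathcal S}$ with $\operatorname{Re}x\le0$ satisfy $|x|\le1/e$, and its negative real points satisfy $x\ge-x_0$. Thus $\tau\overline{\mathcal S}\subset\Omega$, and we may write $H(\tau x)=H(\tau)+(1-x)G(x)$ with $G$ holomorphic near $\overline{\mathcal S}$. The $N$th coefficient of $1/(1-x(y))$ is $N^N/N!$. That of $G(x(y))$ is

$$\frac1{2\pi iN}\oint_{\partial\mathcal S}G'(x)e^{Nx}x^{-N}dx=O(e^N/N).$$

Stirling's formula now gives $S_N(-\tau/N)=H(\tau)+O(N^{-1/2})$.

Suppose $\tau>\tau_*$, and put $y_*=|x_*e^{-x_*}|<1/e$. The same comparison on the left half-plane, or on the negative axis, shows that $\tau x(y)\in\Omega$ for $|y|<y_*$. The segment $[0,x_*]$ is mapped by $xe^{-x}$ into $|y|\le y_*$. If (3.19) converged in a larger disc, it would therefore continue $H$ through $\zeta_*$. So its radius of convergence is exactly $y_*$, and Stirling's formula finishes the proof. □

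### 3.7. Proof of Theorem 3

Put $s=1/\alpha$ and $\xi=s^{-1/2}\eta$. Equation (3.1) becomes

$$\phi_{\xi\xi}+G\phi_\xi-(\nu-\beta\phi)\phi=0,\qquad\phi(0)=1,\qquad G=W+\int_0^\xi(1-\phi), \tag{3.20}$$

where $W=ws^{-1/2}$ and $\nu=\lambda^2(s-1)+b$. Choose $0<\delta<1$ so small that $M_1=M-\lambda^2\delta$ satisfies $M_1+2\beta>1$ and $M_1+\beta>\frac12$. On $\Pi=\{\operatorname{Re}s>1-\delta\}$ the function $W$ is bounded, and $W_1:=\operatorname{Re}W\ge|\operatorname{Im}W|$.

*Step 1: uniqueness for real $s\in\Pi$.* We use the classical comparison argument for the Falkner–Skan equation (cf. [15, Ch. XIV]). Suppose $\phi_\xi<0$ and $\phi(\infty)=0$. As functions of $u=1-\phi\in[0,1)$, the quantities $Y=-\phi_\xi$ and $G$ satisfy

$$Y_u=-G-\frac{(\nu-\beta\phi)\phi}{Y},\qquad G_u=\frac uY,$$

where $(\nu-\beta\phi)\phi\ge0$. Suppose two such solutions have $Y_1(0)>Y_2(0)$. As long as $Y_1>Y_2$, we have $G_1\le G_2$ and $(Y_1-Y_2)_u\ge0$. Thus $Y_1\ge Y_1(0)-Y_2(0)$ everywhere, which is impossible because $\int_0^\infty Y_1\,d\xi=1$. The initial data therefore agree, and so do the solutions.

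*Step 2: complex solutions on $[0,L]$.* Define $c=c(s)>0$ by $2c=W_1+1/c$. Then $c\ge1/\sqrt2$. Fix a constant $c_1>\sup_\Pi c$, and give $C[0,L]$ the norm $\|\phi\|=\max e^{c\xi}|\phi|$. For a given $\phi$, with its associated $G$, solve

$$\psi''+G\psi'-(\nu-\beta\phi)\psi=0,\qquad\psi(L)=1,\quad\psi'(L)=-c_1 .$$

The function $r=-\psi'/\psi$ satisfies $-r'=\nu-\beta\phi+Gr-r^2$.

Suppose $\|\phi\|\le1$, and put $t=1-e^{-c\xi}$. Then $\operatorname{Re}G\ge W_1$ and $|\operatorname{Im}G|\le W_1+t/c$. Wherever $\operatorname{Re}r=c$, completing the square in $\operatorname{Im}r$ gives

$$\begin{aligned}-\operatorname{Re}r'&\ge\operatorname{Re}(\nu-\beta\phi)+c\operatorname{Re}G-c^2-\tfrac14(\operatorname{Im}G)^2\\&\ge M_1+\beta(1+t)+cW_1-c^2-\tfrac14(W_1+t/c)^2.\end{aligned}$$

The last expression is concave in $t$. Its values at $t=0$ and $t=1$ are $M_1+\beta-1/(4c^2)$ and $M_1+2\beta-1$, both positive. Positivity of the first lower bound persists for $\phi$ in a slightly larger ball and for nearby $s$, with $c$ frozen.

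Hence $\operatorname{Re}r\ge c$ is preserved as $\xi$ decreases. In particular $|\psi|$ increases in that direction, so $\psi$ cannot vanish. The holomorphic map $\phi\mapsto\psi/\psi(0)$ therefore sends the larger ball into the closed unit ball.

By Earle–Hamilton it has a unique fixed point $\phi_L$, which solves (3.20) and is locally holomorphic in $s$. These local definitions agree, because for fixed $L$ the unit balls belonging to nearby values of $s$ lie in the larger ball. Thus $Y_L(s)=-\phi_L'(0)$ is holomorphic on $\Pi$ and has positive real part.

*Step 3: letting $L\to\infty$.* For real $s$, uniqueness makes $\phi_L$ real. It satisfies

$$0<\phi_L\le e^{-c\xi},\qquad-\phi_L'\ge c\phi_L,\qquad\phi_L''\ge0.$$

On $[0,1]$ we have $0\le G\le W+1$ and $\phi_L''+G\phi_L'\le\nu$, so $\phi_L'\le-Y_Le^{-W-1}+\nu$. Integration gives $Y_L\le(1+\nu)e^{W+1}$.

By Montel's theorem, a subsequence of $Y_L$ converges to a holomorphic function $Y_\infty$ on $\Pi$. For real $s$, the corresponding $\phi_L$ converge on compact intervals to a solution with $-\phi_\xi\ge c\phi>0$. This is the unique solution of Step 1. At $s=1$ it gives the required solution $f$ of (2.1). Hence $\Sigma(s)=s^{-1/2}Y_\infty(s)$ is holomorphic on $\Pi$, and $\Sigma(1)=f''(0)$.

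*Step 4: summation.* For large real $s$, the solution in Lemma 8 also decreases strictly to zero. Step 1 therefore gives $\Sigma(s)=\lambda\sigma(1/(\lambda^2s))$. By the identity theorem this holds for all large $s\in\Pi$, and so

$$\Sigma(s)=\lambda+A_1/s+O(|s|^{-2})\qquad(s\to\infty\text{ in }\Pi).$$

Watson's theorem gives $\Sigma(s)=\lambda+\int_0^\infty e^{-s\zeta}B(\zeta)\,d\zeta$ for large real $s$. On the other hand, the continuous function

$$A_1+\frac1{2\pi i}\int_{\operatorname{Re}s=1-\delta/2}e^{s\zeta}\Big(\Sigma(s)-\lambda-\frac{A_1}s\Big)ds$$

is $O(e^{(1-\delta/2)\zeta})$ and has Laplace transform $\Sigma-\lambda$ for $\operatorname{Re}s>1-\delta/2$. By uniqueness of Laplace transforms it equals $B$ on $\zeta\ge0$. Taking $s=1$ gives $H(+\infty)=f''(0)$. The remaining equality follows from (3.18) on substituting $\zeta=hu$. □

## 4. Results and discussion

The convergence table in [3] uses $M=w=0.5$ and $\hbar=-0.14$. For these values, the factor before the bracket in Theorem 1(a) is as follows.

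| $m$ | 25 | 70 | 100 |
|---|---|---|---|
| $\frac2{e\pi}\Gamma(m)(0.14/\pi)^m$ | $2.4\times10^{-11}$ | $1.1\times10^{3}$ | $1.7\times10^{20}$ |

These numbers only evaluate the leading amplitude and are not bounds at finite order. They indicate why 25 terms showed no sign of divergence. Likewise, the table in [3] ends at $N|\hbar|=3.5$, well below the threshold $e\pi\approx8.54$ of Theorem 2, which is reached near $N=61$.

Theorems 2 and 3 explain the apparent plateau. Below the threshold, the rescaled $\hbar$-curves approach $H$, and for these parameter values $H(\tau)$ approaches the exact wall shear exponentially as $\tau\to\infty$. However, $H$ is nonconstant and analytic near $[0,\tau_*]$. So $S_N(-\tau/N)$ has the exact limit for at most finitely many $\tau$ in $(0,\tau_*)$, and it is unbounded for every $\tau>\tau_*$.

The divergence also reaches the temperature series $\mathcal T=\sum T_mp^m$ of [3]. There $T_0=1-e^{-\eta}$ and

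$$(1-p)(\mathcal T''+\mathcal T')=p\hbar_2\big[(3K+4)\mathcal T''+3K\,\mathrm{Pr}\,F\mathcal T'\big].$$

Suppose $\hbar_2K\,\mathrm{Pr}\ne0$. If $\sum T_m'(\eta)$ and $\sum T_m''(\eta)$ both converged at some $\eta>0$, then, since $T_0'(\eta)\neq0$, solving this identity for $F$ would give $\sum f_m(\eta)p^m$ a positive radius of convergence. By Theorem 1, at least one of these two series diverges at every $\eta>0$.

## 5. Concluding remarks

For the two auxiliary operators considered, no fixed choice of $\hbar\ne0$ or $\lambda$ makes the homotopy series for (2.1) converge, provided $M+2\beta>-1$ in the case $\mu=0$. The divergence originates in the linear growth of $f$ far from the wall. At leading order, the nonlinearity near the wall only multiplies the late terms by $e^{-2}$ or $e^{-1}$.

The computed terms still determine the wall shear. For the flow of [3], their Borel sum is exact for all $M\ge0$, $w\ge0$ and $\hbar<0$. We have not proved this last statement for injection or for $\mu=0$. Variants of the method that use a nonconstant auxiliary function, or that restart from an updated approximation, generate different series and are not covered.
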